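# Sample Complexity of Guaranteed Reachability for Nonlinear Systems with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state is guaranteed to be reachable if every system that agrees with the measurements and obeys known Lipschitz bounds can reach it. We ask at how many states the dynamics must be sampled before everything reachable in time $T$ is guaranteed to be reachable in time $T+\varepsilon$. We consider control-affine systems in $\mathbb R^n$, $n\ge2$, with inputs in a ball. Suppose the true system is smooth and the Lipschitz bound on its drift is not tight. If it is fully actuated and its inputs dominate the drift at the initial state, the least number of samples has order $\varepsilon^{-(n+1)/2}$ for $n\le4$, $\varepsilon^{-3}\log^4(1/\varepsilon)$ for $n=5$, and $\varepsilon^{-(2n-1)/3}$ for $n\ge6$. If it is underactuated, we obtain matching bounds near each regular boundary point of the reachable set, with an exponent determined by controllability indices. In both cases the optimal order is attained on a branching network of paths, whereas a uniform grid needs order $\varepsilon^{-n}$ samples. In the fully actuated setting without smoothness, the sharp worst-case order is $\varepsilon^{-(2n+1)/3}$.

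## I. Introduction

A damaged vehicle cannot rely on its model and must decide from measurements where it can still go. Ornik [1] and Shafa and Ornik [2] formalized this task through the *guaranteed reachable set (GRS)*. It consists of the states reachable by every system that agrees with the measured dynamics and obeys known Lipschitz bounds. They underapproximate the GRS from the dynamics at one state, for systems that are fully actuated within a fixed subspace. Both the use of more data and the treatment of less actuation are left open in [2]. This paper asks how much data closes the gap between what can be guaranteed and what the system can really do.

The main contribution is the exact order of the number of samples needed to guarantee, with a delay of at most $\varepsilon$, the states reachable in time $T$.

| True system | Targets | Order of the number of samples |
|---|---|---|
| Smooth, fully actuated, $2\le n\le4$ | All | $\varepsilon^{-(n+1)/2}$ |
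| Smooth, fully actuated, $n=5$ | All | $\varepsilon^{-3}\log^4(1/\varepsilon)$ |
| Smooth, fully actuated, $n\ge6$ | All | $\varepsilon^{-(2n-1)/3}$ |
| Smooth, underactuated | Near a regular boundary point | $\Psi(\varepsilon)$ in (4), with exponent below $n$ |
| Lipschitz, fully actuated | All | $\varepsilon^{-(2n+1)/3}$ in the worst case |

Here full actuation includes domination of the drift at the initial state, and smoothness includes slack in the Lipschitz bound on the drift. The first four rows hold for each individual system, with constants depending on that system. Smoothness is never assumed of the other consistent systems, so the guarantee rests only on the samples and the Lipschitz bounds. The lower bounds concern the GRS itself and therefore apply to every method of underapproximating it.

Work following [2] has enlarged the underapproximations [3], carried them to manifolds [4], synthesized controllers [5], and treated underactuated systems with a cascade structure [6]. Trajectory data and Lipschitz bounds are used for overapproximation in [7]. Liu et al. [8] prove bounds of order $\varepsilon^{-n}$, up to logarithms, for the different problem of estimating a reachable set from independent random endpoints. These works do not determine the data required by the GRS.

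Our approach balances two sources of delay. In a fully actuated system, at time $\ell$ before arrival, a delay of $\varepsilon$ permits a sideways detour of size $\sqrt{\varepsilon\ell}$. It also forces the path to remain, on average, within about $\varepsilon/\ell$ of the samples. This calls for $(\varepsilon\ell)^{-(n-1)/2}$ paths carrying $\ell^2/\varepsilon$ samples each, for $\varepsilon^{1/3}\le\ell\le1$. The count is largest at $\ell=1$ when $n\le4$ and at $\ell=\varepsilon^{1/3}$ when $n\ge6$.

Several ingredients come from elsewhere. Dyadic branching is used for Steiner shallow-light trees [9], [10] and for microstructures [11]. Our indices are a version of the geodesic growth vector [12], and the Gramian estimate is of the type in [13]. Topological arguments for the stability of reachability go back at least to [14]. The nonsmooth case uses Minty's parametrization [15].

Section II states the problem. Section III proves the lower bound, and Section IV constructs sample sets that attain it. Section V evaluates the rates in three examples.

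### A. Notation

Vectors carry the Euclidean norm and matrices the operator norm. The Moore–Penrose pseudoinverse of $A$ is $A^\dagger$, and $\mathbb B^n(a;r)$ is the closed ball with center $a$ and radius $r$. We write $|D|$ for cardinality and $\operatorname{ad}_FB$ for the Lie bracket $[F,B]$.

Positive constants $c,C$ may change from line to line. They may depend on the system, the Lipschitz bounds, $T$ and the target region, but not on $\varepsilon$ or the sample set. We write $A\asymp B$ if $cB\le A\le CB$. Throughout, $\varepsilon$ is sufficiently small.

## II. Problem Statement

We consider
$$\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u\in\mathcal U=\mathbb B^m(0;1),\tag{1}$$
with $x\in\mathbb R^n$ and $n\ge2$. A pair $(\hat f,\hat G)$ is *admissible* if its components have the known global Lipschitz bounds $L_f$ and $L_G$. The true pair $(f,G)$ is admissible, and we put $L=L_f+L_G$.

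Let $\mathcal R^{\hat f,\hat G}(t)$ be the compact set of states that a pair can reach in time at most $t$. For the true pair we write $\mathcal R(t)$, and $\tau(y)$ is its minimum time to reach $y$. We fix $T>0$.

### A. Assumptions and Technical Requirements

Each result below states which of the following assumptions it uses.

*Assumption 1:* The matrix $G(x)$ has rank $n$ for all $x\in\mathcal R(T)$, and $\|G(0)^\dagger f(0)\|<1$.

*Assumption 2:* The functions $f$ and $G$ are $C^\infty$, and the Lipschitz constant of $f$ is strictly less than $L_f$.

Without full actuation we work near one boundary point. Suppose that $\tau(y_0)=T$, that $\tau$ is finite and $C^\infty$ near $y_0$, and that $G^T\nabla\tau(y_0)\ne0$. Near $y_0$, define
$$u^*=\frac{G^T\nabla\tau}{\|G^T\nabla\tau\|},\qquad F=f+Gu^*,\qquad P=I-u^*u^{*T}.$$
The function $\tau$ grows at rate at most one along every trajectory, and at rate one along optimal trajectories. Hence $\nabla\tau^TF=1$. Let $B_1,\dots,B_m$ be the columns of $GP$, and put
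$$\mathcal F^r(x)=\operatorname{span}\{\operatorname{ad}_F^jB_i(x):\ 0\le j<r,\ 1\le i\le m\}.\tag{2}$$
These spaces are tangent to the level sets of $\tau$.

*Definition 1:* Such a point $y_0$ is *regular* if each $\dim\mathcal F^r$ is constant on $\{\tau=T\}$ near $y_0$, and $\dim\mathcal F^r(y_0)=n-1$ for some $r$. Its *indices* are
$$k_i=\min\{r:\dim\mathcal F^r(y_0)\ge i\},\qquad 1\le i\le n-1.$$

If $G(y_0)$ has rank $n$, all indices equal one. In general, define for $\sigma\ge0$
$$\varphi(\sigma)=1-2\sigma+\sum_{i=1}^{n-1}\min\Big\{\frac{1+(2k_i-1)\sigma}{2},\,1-\sigma\Big\},\qquad \kappa=\max_{\sigma\ge0}\varphi(\sigma).\tag{3}$$
The function $\varphi$ is concave, piecewise linear, and decreasing for $\sigma\ge1/3$. Since $\varphi(0)=(n+1)/2$ and $\varphi(\sigma)\le n-(n+1)\sigma$, we have $(n+1)/2\le\kappa<n$. We set
$$\Psi(\varepsilon)=\begin{cases}\varepsilon^{-\kappa}&\text{if }\varphi\text{ has a unique maximizer},\\ \varepsilon^{-\kappa}\log^{\kappa+1}(1/\varepsilon)&\text{otherwise}.\end{cases}\tag{4}$$

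### B. Guaranteed Reachable Set

A *sample* at $x$ is the value $(f(x),G(x))$. At a visited state it can be estimated with short test inputs [16]. Let $D$ be a finite nonempty set of sampled states, and put $d(x)=\operatorname{dist}(x,D)$.

An admissible pair *fits $D$ within $\delta$* if $\|\hat f-f\|+\|\hat G-G\|\le\delta$ on $D$. It then satisfies
$$\|\hat f(x)-f(x)\|+\|\hat G(x)-G(x)\|\le\delta+2Ld(x)\qquad\text{for all }x.\tag{5}$$
The GRS $\mathcal R^{\mathcal G}_D(t)$ is the intersection of $\mathcal R^{\hat f,\hat G}(t)$ over the admissible pairs that fit $D$ exactly. For $D=\{0\}$ this is the definition in [2], without the structural restriction imposed there.

*Problem 1:* For $Y\subseteq\mathcal R(T)$, determine the order as $\varepsilon\to0$ of
$$N(Y,\varepsilon)=\min\{|D|:\ Y\subseteq\mathcal R^{\mathcal G}_D(T+\varepsilon)\}.$$

Our constructions also tolerate measurement error. We say that $D$ *certifies $Y$ by time $t$ with tolerance $\delta$* if every admissible pair that fits $D$ within $\delta$ reaches every point of $Y$ by time $t$.

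## III. Necessary Samples

We first describe the detours that cause little delay. We then construct a consistent system that is slow away from the samples. In this section Assumption 2 holds and $y_0$ is regular.

### A. Local Coordinates and Cells

Choose coordinates $(s,z)\in\mathbb R\times\mathbb R^{n-1}$ near $y_0=(T,0)$ in which $s=\tau$ and $F=\partial_s$. For $u\in\mathcal U$ put $e=1-u^{*T}u$ and $v=Pu$. Then $u-u^*=v-eu^*$ and $\|v\|^2\le2e$, and (1) becomes
$$\dot s=1-a(s,z)e,\qquad \dot z=b(s,z)v+O(e).\tag{6}$$
Here $a=\|G^T\nabla\tau\|>0$ and $b=(\partial z/\partial x)GP$. The space $\mathcal F^r$ is spanned by the columns of $\partial_s^jb$ for $j<r$.

Fix a small $\ell_0<\min\{1,T/4\}$ and a small closed cube $Q$ centered at $0$, such that the chart contains $[T-3\ell_0,T+\ell_0]\times2Q$. Let $0<\eta\le\ell\le\ell_0$ and $h=\eta/\ell$. Let $I\subseteq[T-3\ell_0,T]$ be an interval of length between $\ell/2$ and $\ell$. For $z\in2Q$ define the *cell*
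$$E(z)=\Big\{\int_Ib(s,z)v(s)\,ds:\ \int_I\|v\|^2\le\eta\Big\}+\mathbb B^{n-1}(0;h).$$
Also define
$$V(\ell,\eta)=\prod_{i=1}^{n-1}\max\big\{(\eta\ell^{2k_i-1})^{1/2},\,h\big\},\qquad M(\ell,\eta)=\frac{\ell}{h\,V(\ell,\eta)}.\tag{7}$$
Direct substitution gives $M(\eta^\sigma,\eta)=\eta^{-\varphi(\sigma)}$.

*Lemma 1:* If $\ell_0$ and $Q$ are small enough, the following hold uniformly.

(i) For all $q$, $\ \sup_I\|b^Tq\|^2\le C\ell^{-1}\int_I\|b^Tq\|^2$.

(ii) $\operatorname{vol}E(z)\ge cV(\ell,\eta)$. If $I=[T-\ell,T]$, then also $\operatorname{vol}E(z)\le CV(\ell,\eta)$.

(iii) If $z+KE(z)$ meets $z'+KE(z')$, then $z-z'\in K'E(z)$, where $K'$ depends only on $K$ and the system.

*Proof:* Let $\Gamma=\int_Ibb^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}$. The first summand of $E(z)$ is the ellipsoid with support function $(\eta q^T\Gamma q)^{1/2}$. Thus
$$\operatorname{vol}E(z)\asymp\prod_i\max\{(\eta\lambda_i)^{1/2},h\}.$$

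By the definition of $k_i$, there is an $i$-dimensional space of vectors $q$ with $\sum_{j<k_i}\|\partial_s^jb^Tq\|\ge c\|q\|$ at $(T,0)$, and hence nearby. For such $q$, expand $b^Tq$ to degree $k_i-1$ at an endpoint of $I$. The Taylor polynomial has maximum norm at least $c\ell^{k_i-1}\|q\|$ on $I$, while the remainder is $O(\ell^{k_i}\|q\|)$. The maximum and root mean square of a polynomial of bounded degree on an interval are comparable. The Courant–Fischer theorem therefore gives $\lambda_i\ge c\ell^{2k_i-1}$, and the case $i=n-1$ gives (i).

Now let $I=[T-\ell,T]$. By regularity, the vectors $q$ annihilating $\mathcal F^{k_i-1}(T,z)$ form a space of codimension at most $i-1$. For these vectors, $\|b^Tq\|\le C\ell^{k_i-1}\|q\|$ on $I$. Hence $\lambda_i\le C\ell^{2k_i-1}$, which proves (ii).

In (iii) we have $\|z-z'\|\le CK(\sqrt{\eta\ell}+h)$. Replacing $z'$ by $z$ changes $\int_Ibv$ by at most $C\|z-z'\|\sqrt{\eta\ell}\le CKh$. Thus $E(z')\subseteq(1+CK)E(z)$. The claim follows because cells are convex and symmetric. ∎

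### B. Lower Bound

*Theorem 1:* Let Assumption 2 hold, let $y_0$ be regular, and let $W$ be any neighborhood of $y_0$. Then $N(W\cap\mathcal R(T),\varepsilon)\ge c\Psi(\varepsilon)$.

*Proof:* Suppose $W\cap\mathcal R(T)\subseteq\mathcal R_D^{\mathcal G}(T+\varepsilon)$. Let $0\le\chi\le1$ be a smooth cutoff, compactly supported in the chart and equal to one near $y_0$. Put
$$d_1=\min\{d,1\},\qquad \hat f=f-c_0\chi d_1F.$$
By Assumption 2, $(\hat f,G)$ is admissible for a small $c_0>0$ independent of $D$. It fits $D$ exactly. Its only effect on (6) is to subtract $c_0\chi d_1$ from $\dot s$.

*Paths with little delay.* Shrink $Q$ so that $\{T\}\times Q\subseteq W$. For each $\zeta\in Q$, some trajectory of $(\hat f,G)$ reaches $(T,\zeta)$ at a time $t_1\le T+\varepsilon$. Along it, $\tau(x(t))-t$ is nonincreasing. In the chart this follows from $\dot s\le1$, and outside the support of $\chi$ the trajectory obeys the true dynamics. In particular, $\tau(x(t))\le t$ and $t_1\ge T$.

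Speeds are bounded in the chart. For small $Q$ and $\ell_0$, the last $\ell_0$ time units are therefore spent where $\chi=1$. Parametrize them by the remaining time $r$. Then
$$\int_0^{\ell_0}(ae+c_0d_1)\,dr=\ell_0-T+\tau(x(t_1-\ell_0))\le\varepsilon.\tag{8}$$
It follows that $\int\|v\|^2\le C\varepsilon$ and $\|z(r)-\zeta\|\le C\sqrt\varepsilon$. Substituting these bounds into the dynamics gives
$$s(r)=T-r+O(\varepsilon),\qquad z(r)=\zeta-\int_0^rb(T-\rho,\zeta)v(\rho)\,d\rho+O(\varepsilon).\tag{9}$$

*Choice of scales.* If $\varphi$ has a unique maximizer $\sigma_*$, use the single scale $\ell=\ell_0\varepsilon^{\sigma_*}$. Otherwise use all integer powers of two of the form $\ell=\varepsilon^\sigma$, with $\sigma$ in the middle third of the interval of maximizers. The number $J$ of scales is $1$ in the first case and has order $\log(1/\varepsilon)$ in the second. Put
$$\beta(\ell)=\frac1\ell\Big(\int_0^\ell\|v\|\Big)^2+\int_{\ell/2}^{\ell}d_1.$$
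Extend $v$ by zero beyond $\ell_0$. The first term is at most $2\int_\ell^{2\ell}(r^{-1}\int_0^r\|v\|)^2dr$, so Hardy's inequality and (8) give $\sum_\ell\beta(\ell)\le C_1\varepsilon$.

Set $\eta=2C_1\varepsilon/J$. For each $\zeta$, at least half of the scales satisfy $\beta(\ell)\le\eta$. At every chosen scale, with $h=\eta/\ell$, we have
$$\varepsilon\le Ch,\qquad h/\ell\le C\varepsilon^{1/3},\qquad M(\ell,\eta)\ge c\eta^{-\kappa}.$$

*Samples needed by one target.* Suppose $\beta(\ell)\le\eta$, and form the cells with $I=[T-\ell,T]$. For $r\le\ell$, Lemma 1(i) gives
$$q^T\int_0^rb(T-\rho,\zeta)v\,d\rho\le C(\ell^{-1}q^T\Gamma q)^{1/2}(\eta\ell)^{1/2}=C(\eta q^T\Gamma q)^{1/2}.$$
By (9), $z(r)\in\zeta+CE(\zeta)$.

Moreover, $d\le4h$ for a set of $r\in[\ell/2,\ell]$ of measure at least $\ell/4$. By the first equation in (9), a single sample is within $4h$ of the path only for a set of $r$ of measure $O(h)$. Therefore the set
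$$[T-2\ell,T-\ell/4]\times(\zeta+CE(\zeta))\tag{10}$$
contains at least $c\ell/h$ samples.

*Counting over targets.* Let $A_\ell$ be the closed set of $\zeta\in Q$ for which (10) contains that many samples. We have shown that $\sum_\ell\operatorname{vol}A_\ell\ge J\operatorname{vol}(Q)/2$.

By Lemma 1(ii) and (iii), a given sample belongs to (10) only for a set of $\zeta$ of volume at most $CV(\ell,\eta)$. Integrating over $\zeta$ shows that at least $cM(\ell,\eta)\operatorname{vol}A_\ell$ samples have $\ell/4\le T-s\le2\ell$. Each sample is counted at no more than four scales. Hence $|D|\ge cJ\eta^{-\kappa}\ge c\Psi(\varepsilon)$. ∎

The same construction gives the cost of uniform sampling and of proving that states are unreachable.

*Corollary 1:* Under the hypotheses of Theorem 1:

(a) If $D$ lies in a cubic grid and $y_0\in\mathcal R_D^{\mathcal G}(T+\varepsilon)$, the grid spacing is at most $C\varepsilon$. Sampling a fixed open set on that grid takes at least $c\varepsilon^{-n}$ points.

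(b) If $\mathcal R^{\hat f,\hat G}(T-\varepsilon)\subseteq\mathcal R(T)$ for every admissible pair that fits $D$ exactly, then $|D|\ge c\varepsilon^{-n}$.

*Proof:* For (a), use the single scale $\ell=\ell_0$ above. At least $c/\varepsilon$ samples lie within $C\varepsilon$ of a curve of bounded length, so two of them are within $C\varepsilon$ of each other.

For (b), take $\hat f=f+c_0\chi d_1F$. Optimal trajectories of the true system follow $F$ in the chart, and the new system traverses the same curves faster. It reaches $(T,\zeta)$ early by at least $c\int_{T-\ell_0}^Td_1(s,\zeta)\,ds$. Balls of radius $c|D|^{-1/n}$ about the samples cover at most half of $[T-\ell_0,T]\times Q$, so for some $\zeta$ the gain is at least $c|D|^{-1/n}$. If the gain exceeded $\varepsilon$, continuing along $F$ would leave $\mathcal R(T)$ by time $T-\varepsilon$. ∎

## IV. Sufficient Samples

We construct nearly optimal paths that share most of their length and place samples along them. We then show that every consistent system reaches each target exactly.

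### A. Branching Paths

In the chart of Section III, apply $u=(1-\|Pv\|^2)^{1/2}u^*+Pv$ for small $v\in\mathbb R^m$. One unit of $s$ then takes $1+O(\|v\|^2)$ units of time, and
$$\frac{dz}{ds}=Z(s,z,v)=b(s,z)v+O(\|v\|^2),\tag{11}$$
with $Z$ smooth.

The next lemma applies to (11) for $t\in[T-\ell_0,T]$. It also applies to the equation $dz/ds=v$ for every $t$ and every cube $Q$. In that case $b$ is the identity, all $k_i$ equal one, and Lemma 1 is immediate.

*Lemma 2:* There are consecutive intervals $I_0,\dots,I_J$ partitioning $[t-\ell_0,t]$, the last of length $\asymp\varepsilon^{1/3}$, and numbers $h_j$ with
$$\varepsilon\le h_j\le C\varepsilon^{2/3},\qquad \sum_jh_j\operatorname{length}(I_j)\le C\varepsilon.$$
For each $\zeta\in Q$ there is a piecewise smooth control $v_\zeta$, zero on $I_J$, such that the solutions $z_\zeta$ with $z_\zeta(t)=\zeta$ have the following properties.

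(a) $\int\|v_\zeta\|^2\le C\varepsilon$ and $\sup\|v_\zeta\|\le C\varepsilon^{1/3}$.

(b) All points $z_\zeta(t-\ell_0)$ are within $C\varepsilon$ of one set $S_0\subseteq2Q$ with $|S_0|\le C\varepsilon^{-(n-1)/2}$.

(c) The union of the graphs of the $z_\zeta$ over $I_j$ is covered by $N_j$ balls of radius $h_j$, where $\sum_jN_j\le C\Psi(\varepsilon)$.

*Proof:* Let $\ell_j=2^{-j}\ell_0$, and choose $J$ with $\ell_J\asymp\varepsilon^{1/3}$. Put $I_j=[t-\ell_j,t-\ell_{j+1}]$ for $j<J$ and $I_J=[t-\ell_J,t]$.

*Allocation of the delay.* If $\varphi$ has a unique maximizer $\sigma_*$, put $\ell_*=\varepsilon^{\sigma_*}$ and $\omega_j=\min\{\ell_j/\ell_*,\ell_*/\ell_j\}^{1/(4n)}$. Otherwise put $\omega_j=1/J$. Define
$$\eta_j=\varepsilon(\omega_j+2^{-j}+2^{j-J}),\qquad h_j=\eta_j/\ell_j.$$
Then $\sum\eta_j\le C\varepsilon$, consecutive $\eta_j$ are comparable, and $\eta_0\asymp\eta_J\asymp\varepsilon$. The stated bounds on $h_j$ follow.

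*Nets.* For $j<J$, let $E_j$ be the cells for $I_j,\ell_j,\eta_j$. Choose a maximal $S_j\subseteq2Q$ for which the sets $z+E_j(z)$ are disjoint. Lemma 1(ii) gives
$$|S_j|\le C/V(\ell_j,\eta_j).\tag{12}$$
Let $S_J$ be an $h_J$-net of $Q$ of minimal size. It also satisfies (12), because $\sqrt{\eta_J\ell_J}\asymp h_J$.

Let $j<J$ and $\bar z\in h_j\mathbb Z^{n-1}\cap2Q$. By maximality and Lemma 1(iii), there are $z^*\in S_j$ and a control $v_{j,\bar z}$ with
$$\Big\|\bar z-z^*-\int_{I_j}b(s,\bar z)v_{j,\bar z}\,ds\Big\|\le Ch_j,\qquad\int_{I_j}\|v_{j,\bar z}\|^2\le C\eta_j.$$
Take the control of least norm that gives this integral. It has the form $b^Tq$, so Lemma 1(i) gives $\sup\|v_{j,\bar z}\|^2\le Ch_j$.

*Paths.* Construct $z_\zeta$ backward from $\zeta$, with zero control on $I_J$. At the right endpoint of $I_j$, round the current value to a nearest lattice point $\bar z$. Use $v_{j,\bar z}$ on $I_j$, starting from the unrounded value. This gives (a), so the paths stay within $C\sqrt\varepsilon$ of $Q$.

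Replacing $Z(s,z,v)$ by $b(s,\bar z)v$ on $I_j$ changes the endpoint by at most
$$C\eta_j+C\big(h_j+\sqrt{\eta_j\ell_j}\big)\sqrt{\eta_j\ell_j}\le Ch_j.$$
Thus $z_\zeta(t-\ell_j)$ is within $Ch_j$ of $S_j$. The constant does not depend on the preceding steps. This proves (b).

*Counting.* At the right endpoint of $I_j$, all paths are within $Ch_{j+1}$ of $S_{j+1}$. Hence at most $C|S_{j+1}|$ lattice points occur. Paths with the same lattice point use the same control on $I_j$, so they stay within $Ch_j$ of one another there. Their slopes are bounded. It follows that
$$N_j\le C(\ell_j/h_j)|S_{j+1}|\le CM(\ell_j,\eta_j).$$
The final bound also holds for $j=J$, by covering $I_J\times Q$.

If the maximizer is not unique, then $M(\ell_j,\eta_j)\le\eta_j^{-\kappa}\le(J/\varepsilon)^\kappa$, and summing proves (c).

Otherwise the slopes of $\varphi$ are nonzero multiples of $1/2$, so $M(\ell_j,\varepsilon)\le\varepsilon^{-\kappa}\omega_j^{2n}$. By (7), $M$ decreases in $\eta$, and $M(\ell,\omega\eta)\le\omega^{-n}M(\ell,\eta)$ for $\omega\le1$. Therefore $M(\ell_j,\eta_j)\le\varepsilon^{-\kappa}\omega_j^n$, and the sum is at most $C\varepsilon^{-\kappa}$. ∎

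These paths serve a thin shell of targets. Deeper targets allow more delay and do not change the order of the count.

*Lemma 3:* Let $\Psi$ be the rate (4) or a power $\varepsilon^{-\kappa}$ with $\kappa\ge1$. Let $W\subseteq\mathbb R^n$ and $0\le T_0<T$. Suppose that, for every small $\varepsilon$ and every $t\in[T_0,T]$, at most $C\Psi(\varepsilon)$ samples certify $W\cap\{t\le\tau\le t+\varepsilon\}$ by time $t+C_1\varepsilon$ with tolerance $\varepsilon$, uniformly in $t$. Then at most $C\Psi(\varepsilon)$ samples certify $W\cap\{T_0\le\tau\le T+c\varepsilon\}$ by time $T+\varepsilon$ with tolerance $c\varepsilon$.

*Proof:* Let the hypothesis hold for $\varepsilon\le\varepsilon_*$. Starting at $t_0=T$ and stopping at $T_0$, put
$$\varepsilon_i=\min\{\varepsilon_*,\ \varepsilon+(T-t_i)/C_1\},\qquad t_{i+1}=\max\{T_0,t_i-\varepsilon_i\}.$$
The intervals $[t_i,t_i+\varepsilon_i]$ cover $[T_0,T+\varepsilon]$, and $t_i+C_1\varepsilon_i\le T+C_1\varepsilon$. Apart from boundedly many final steps, the $\varepsilon_i$ grow geometrically. Thus $\sum\Psi(\varepsilon_i)\le C\Psi(\varepsilon)$. Take the union of the sample sets for the pairs $(t_i,\varepsilon_i)$, and replace $\varepsilon$ by $\varepsilon/C_1$. ∎

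### B. Underactuated Systems

The method of [2] uses velocities that are available to every consistent system. Under Assumption 2, there are no such velocities at an unsampled state $x$ where $\operatorname{rank}G(x)<n$. Indeed, adding $\pm cd(\cdot)q$ to $f$, for a unit vector $q\perp\operatorname{Im}G(x)$, gives disjoint velocity sets at $x$. We use a family of open-loop controls and a fixed point argument instead.

*Theorem 2:* Let Assumption 2 hold and let $y_0$ be regular. For every sufficiently small neighborhood $W$ of $y_0$,
$$N(W\cap\mathcal R(T),\varepsilon)\asymp\Psi(\varepsilon).$$
Moreover, $C\Psi(\varepsilon)$ samples certify $W\cap\mathcal R(T+c\varepsilon)$ by time $T+\varepsilon$ with tolerance $c\varepsilon$.

*Proof:* Theorem 1 gives the lower bound. Let $W\subseteq(T-\ell_0,T+\ell_0)\times Q$. We verify the hypothesis of Lemma 3 with $T_0=T-\ell_0$. Fix $t$, and let $K\ge1$ be a constant to be chosen.

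*A family of paths.* Given $\zeta\in Q$, choose $z^*\in S_0$ within $C\varepsilon$ of $z_\zeta(t-\ell_0)$. For $\theta=(\theta_0,\theta')\in\mathbb B^n(0;K\varepsilon)$, let $z_{\zeta,\theta}$ solve (11) with control $v_\zeta$ and terminal value $\zeta+\theta'$. It stays within $CK\varepsilon$ of $z_\zeta$. Define a true trajectory $\gamma_\theta$ in three parts.

1. Follow a fixed time-optimal trajectory from the origin to $(t-2\ell_0,z^*)$.
2. On $[t-2\ell_0,t-\ell_0]$, use $v=b(s,z^*)^Tq$, with $q$ chosen to arrive at $z_{\zeta,\theta}(t-\ell_0)$.
3. Follow $z_{\zeta,\theta}$ until $s=t+\theta_0$, with $v=0$ beyond $t$.

In the second part, $q=0$ leaves $z^*$ fixed. The derivative of the endpoint at $q=0$ is the Gramian of an interval of length $\ell_0$, which is uniformly invertible by the proof of Lemma 1. The inverse function theorem gives $q$ as a continuous function of $\theta$, with $\|q\|\le CK\varepsilon$.

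The path $\gamma_\theta$ ends at $(t,\zeta)+\theta$ by time $t+CK\varepsilon$. Its duration depends continuously on $\theta$, and so does its control $u_\theta$ in $L^1$.

*Samples.* Let $D$ consist of:

- $\varepsilon$-nets of the $|S_0|$ initial trajectories;
- $\varepsilon$-nets of the $CK\varepsilon$-neighborhoods of the segments $[t-2\ell_0,t-\ell_0]\times\{z^*\}$;
- $h_j$-nets of the $CK\varepsilon$-neighborhoods of the balls in Lemma 2(c).

Since $h_j\ge\varepsilon$ and $\kappa\ge(n+1)/2$, we can take $|D|\le CK^n\Psi(\varepsilon)$. Along every $\gamma_\theta$, we have $d\le C\varepsilon$ in the first two parts and $d\le Ch_j$ over $I_j$. Hence the time integral of $d$ is at most $C_2\varepsilon$. Here $C_2$ is independent of $K$, once $\varepsilon$ is small in terms of $K$.

*Exact arrival.* Apply $u_\theta$ to any admissible pair that fits $D$ within $\varepsilon$. By (5) and Gronwall's inequality, its endpoint is
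$$(t,\zeta)+\theta+\rho(\theta),\qquad\|\rho(\theta)\|\le C_3\varepsilon,$$
where $\rho$ is continuous and $C_3$ is independent of $K$. Take $K=C_3+1$. For $t'\in[t,t+\varepsilon]$, the map $\theta\mapsto(t'-t,0)-\rho(\theta)$ sends $\mathbb B^n(0;K\varepsilon)$ into itself. By Brouwer's theorem it has a fixed point. The corresponding control reaches $(t',\zeta)$ exactly. ∎

### C. Fully Actuated Systems

Under Assumption 1 we can treat the whole reachable set, including the points where $\tau$ is not smooth. The matrix $G$ has rank $n$ on $\mathcal R(T+c)$ for small $c$. Define
$$H(x,p)=p^Tf(x)+\|G(x)^Tp\|,\qquad w(x,p)=f(x)+G(x)\frac{G(x)^Tp}{\|G(x)^Tp\|}.$$

We use the maximum principle for autonomous Lipschitz dynamics [17, Ch. 8] in the following form. Every time-optimal trajectory $\gamma$ of duration at most $T+c$ has a nowhere vanishing, absolutely continuous costate $p$ such that $\|\dot p\|\le L\|p\|$, $\dot\gamma=w(\gamma,p)$, and $H(\gamma,p)$ is constant. For smooth dynamics, $(\gamma,p)$ solves the Hamiltonian system of $H$.

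Assumption 1 gives $H(0,p)\ge c\|p\|$. Thus $\nu=p/\|p\|$ is Lipschitz in time and satisfies $\nu^T\dot\gamma\ge c_0$ for a fixed $c_0>0$.

*Lemma 4:* Let Assumption 1 hold. There is a constant $K$ with the following property. Let $x\in\mathcal R(T+c)$, let $\nu$ be a unit vector, and suppose $w=w(x,\nu)$ satisfies $\nu^Tw\ge c_0$. For sufficiently small $\Delta\in\mathbb R^n$ and $\delta\ge0$, put
$$\mu=1+\frac{\nu^T\Delta}{\nu^Tw}+K(\|\Delta\|^2+\delta).$$
Then $(w+\Delta)/\mu\in f_1+G_1\mathcal U$ whenever $\|f_1-f(x)\|+\|G_1-G(x)\|\le\delta$.

*Proof:* Put $\rho=\|\Delta\|^2+\delta$ and $\Delta'=(w+\Delta)/\mu-w$. If $\rho$ is small and $K^2\rho\le1$, then $\nu^T\Delta'\le-cK\rho$ and $\|\Delta'\|^2\le C\rho$, with constants independent of $K$. The input
$$u=\frac{G^T\nu}{\|G^T\nu\|}+G^\dagger\Delta'$$
gives the required velocity for the true pair. It satisfies
$$\|u\|^2=1+\frac{2\nu^T\Delta'}{\|G^T\nu\|}+\|G^\dagger\Delta'\|^2\le1-(cK-C)\rho.$$
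For small $\delta$, the matrix $G_1$ has rank $n$ and a bounded pseudoinverse. Adding $G_1^\dagger(f+Gu-f_1-G_1u)$ to $u$ gives the same velocity for $(f_1,G_1)$. This correction has norm at most $C\delta$, so the corrected input lies in $\mathcal U$ when $K$ is large. ∎

Consequently, a curve with derivative $w(s)+\Delta(s)$ can be traversed in time $\int\mu\,ds$ by all the pairs in question.

*Theorem 3:* Under Assumptions 1 and 2,
$$N(\mathcal R(T),\varepsilon)\asymp\begin{cases}\varepsilon^{-(n+1)/2},&2\le n\le4,\\ \varepsilon^{-3}\log^4(1/\varepsilon),&n=5,\\ \varepsilon^{-(2n-1)/3},&n\ge6.\end{cases}$$
The same order of samples certifies $\mathcal R(T+c\varepsilon)$ by time $T+\varepsilon$ with tolerance $c\varepsilon$.

*Proof:* When all indices equal one, $\varphi(\sigma)=(n+1)/2+(n-5)\sigma/2$ on $[0,1/3]$. The displayed rate is therefore $\Psi$.

The set $\Xi=\{\xi:H(0,\xi)=1\}$ is a smooth compact hypersurface. Let $(X(s,\xi),p(s,\xi))$ be the Hamiltonian flow from $(0,\xi)$. By the maximum principle, every $y\in\mathcal R(T+c)$ equals $X(\tau(y),\xi)$ for some $\xi\in\Xi$.

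Homogeneity gives $p^T\partial_pH=H=1$. Hamilton's equations then give $\partial_s(p^T\partial_\xi X)=0$. Since $X(0,\xi)=0$,
$$p^T\partial_sX=1,\qquad p^T\partial_\xi X=0.\tag{13}$$

*Upper bound.* Cover $\Xi$ by finitely many coordinate cubes $Q$ whose doubles lie in charts. For $t\in[0,T]$, apply Lemma 2 to $dz/ds=v$ in each cube. Extend the $z_\zeta$ by constants outside $[t-\ell_0,t]$.

For $t'\in[t,t+\varepsilon]$, the curve $s\mapsto X(s,z_\zeta(s))$, $0\le s\le t'$, joins the origin to $X(t',\zeta)$. Its derivative is $w+\Delta$, where $w=\partial_sX$ and $\Delta=\partial_\xi X\,v_\zeta$. By (13), $p^T\Delta=0$.

In each ball of Lemma 2(c), choose one point of the graphs with $s\ge0$, if there is one. Add $\varepsilon$-nets of $[0,t]\times\{z^*\}$ for $z^*\in S_0$. Let $D$ be the image of all these points under the Lipschitz map $X$. Then $|D|\le C\Psi(\varepsilon)$. Along each curve, $d\le C\varepsilon^{2/3}$ and $\int d\,ds\le C\varepsilon$.

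By (5) and Lemma 4, every admissible pair that fits $D$ within $\varepsilon$ traverses the curve in time at most
$$t'+C\int_0^{t'}(\|v_\zeta\|^2+d+\varepsilon)\,ds\le t+C\varepsilon.$$
Lemma 3 with $T_0=0$ gives the upper bound.

*Lower bound.* By Theorem 1, it suffices to find one point with $\tau=T$ near which $\tau$ is smooth.

Every $\mathcal R(t)$ with $t>0$ contains a neighborhood of the origin, and the flow of a fixed control is a homeomorphism. Thus points with $\tau<T$ are interior to $\mathcal R(T)$, and $\tau=T$ on its boundary.

Let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ be a coordinate projection. The set $\pi(\partial\mathcal R(T))=\pi(\mathcal R(T))$ has nonempty interior. By Sard's theorem, there is $y_1\in\partial\mathcal R(T)$ such that $\pi(y_1)$ is a regular value of $\pi\circ X(T,\cdot)$.

There are then finitely many $\xi_i$ with $X(T,\xi_i)=y_1$. By (13), $X$ is a local diffeomorphism at each $(T,\xi_i)$. Choose local inverses with disjoint ranges, and let $\tau_i$ be their first components. Again by (13), $\nabla\tau_i$ is the corresponding costate.

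Near $y_1$ we have $\tau=\min_i\tau_i$. Indeed, each $\tau_i$ is the duration of a trajectory. Conversely, as $y\to y_1$, lower semicontinuity and $\tau\le\tau_i$ give $\tau(y)\to T$. The parameters of optimal trajectories to $y$ can therefore accumulate only at the points $(T,\xi_i)$.

Take $y'\notin\mathcal R(T)$ close to $y_1$, and let $y_0$ be a point of $\mathcal R(T)$ nearest to $y'$. If $\tau_i(y_0)=T$, then $\nabla\tau_i(y_0)$ is a positive multiple of $y'-y_0$. The condition $H=1$ determines that multiple. By backward uniqueness for the Hamiltonian flow, only one index $i$ has $\tau_i(y_0)=T$. Hence $\tau=\tau_i$ near $y_0$, and $y_0$ is regular with all indices equal to one. ∎

The paths in the upper bound, including their timing, are the same for all consistent systems. They solve the guaranteed velocity inclusion of [2], formed from the samples $D$. Under Assumptions 1 and 2, that inclusion therefore attains the optimal order.

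So far the sample locations depend on the true system. They can be found without knowing it.

*Corollary 2:* Assume the hypotheses of Theorem 2, or those of Theorem 3 with $W=\mathbb R^n$. There is a two-round sampling procedure, given only $f(0),G(0),L_f,L_G,T,W$ and $\varepsilon$, that for small $\varepsilon$ takes at most $C\Psi(\varepsilon)$ samples and obtains $W\cap\mathcal R(T)\subseteq\mathcal R_D^{\mathcal G}(T+\varepsilon)$.

*Proof:* Gronwall's inequality gives a known cube containing a unit neighborhood of all trajectories, up to time $T+1$, of admissible pairs that fit $\{0\}$ within $1$. First sample this cube on a grid of spacing $\varepsilon^{(n+1)/(2n)}$. This takes $C\varepsilon^{-(n+1)/2}\le C\Psi(\varepsilon)$ samples. The multilinear interpolant has error $O(\varepsilon^{1+1/n})$, which is eventually below $\delta=\varepsilon^{1+1/(2n)}$.

Let $\tilde Y$ consist of the points of $W$ reachable by time $T$ for some admissible pair within $\delta$ of the interpolant on the cube. It contains $W\cap\mathcal R(T)$. In the second round, sample a smallest subset $D$ of the cube such that every admissible pair within $\delta$ of the interpolant on $D$ reaches all of $\tilde Y$ by time $T+\varepsilon$. Every pair that fits $D$ exactly is among these, so the required inclusion holds.

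It remains to show that such a set exists and is small. By Gronwall's inequality, $\tilde Y$ is within $C\delta$ of $\mathcal R(T)$. Thus $\tilde Y\subseteq W\cap\mathcal R(T+C\delta)$. In Theorem 2 this follows from smoothness of $\tau$. In Theorem 3, run the control of a nearby reachable point backward from the target. It ends within $C\delta$ of the origin, at a state reachable in time $C\delta$.

Since $\delta=o(\varepsilon)$, the sample set with tolerance $c\varepsilon$ in either theorem qualifies for the second round. ∎

### D. Nonsmooth Systems

If the true dynamics are only Lipschitz, the exponent is still below $n$, but it can be larger than in Theorem 3.

*Theorem 4:* Under Assumption 1 alone,
$$N(\mathcal R(T),\varepsilon)\le C\varepsilon^{-(2n+1)/3}.$$
The constant, and the range of $\varepsilon$, depend only on $n,T,L$ and upper bounds for $\|G(0)\|$, $\sup_{\mathcal R(T)}\|G^\dagger\|$ and $(1-\|G(0)^\dagger f(0)\|)^{-1}$. This uniform bound is sharp: for suitable fixed values of these parameters and each small $\varepsilon$, there is a system with $N(\mathcal R(T),\varepsilon)\ge c\varepsilon^{-(2n+1)/3}$.

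*Proof:* Near the origin, the velocity sets of all admissible pairs that fit $\{0\}$ contain a fixed ball about zero. That one sample therefore certifies $\mathcal R(T_0)$ by time $T$, for a small fixed $T_0>0$. It remains to verify the hypothesis of Lemma 3 for $t\in[T_0,T]$.

*Bending optimal paths.* For each $y$ with $\tau(y)=t$, choose an optimal trajectory $\gamma_y$, with final unit costate $\nu_y$. During its last $\lambda$ time units, add a displacement that grows linearly from $0$ to $\Delta$. If $\lambda$ and $\|\Delta\|/\lambda$ are small, Lemma 4 shows that the true system traverses the bent path in time at most
$$t+\alpha\,\nu_y^T\Delta+C\big(\|\Delta\|^2/\lambda+\lambda\|\Delta\|\big).\tag{14}$$
Here $\alpha\in[c,C]$ is the mean of $1/(\nu^T\dot\gamma_y)$ over the last $\lambda$ time units.

Suppose also $\tau(y')=t$. Take $\Delta=y'-y$ and $\lambda=\|\Delta\|^{1/2}$. Since (14) is at least $t$,
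$$\nu_y^T(y'-y)\ge-C\|y'-y\|^{3/2}.\tag{15}$$
After increasing $C$, this holds for distant points as well.

*Selecting paths.* Now set $\lambda=\varepsilon^{1/3}$ and $g_y=y-\lambda\nu_y$. Adding (15) to its counterpart for $y'$ gives
$$(g_y-g_{y'})^T(y-y')\ge\|y-y'\|^2-C\lambda\|y-y'\|^{3/2}.$$
Consequently,
$$\|y-y'\|+\lambda\|\nu_y-\nu_{y'}\|\le C\big(\|g_y-g_{y'}\|+\lambda^2\big).\tag{16}$$

Choose a maximal $S\subseteq\{\tau=t\}$ whose points $g_y$ are $\lambda^2$-separated. Divide the pairs $(y,\nu_y)$ into boundedly many groups of small diameter $\delta_0$, and fix one unit costate $\nu_0$ in each group. Within a group, (15) and $\|\nu_y\|=\|\nu_{y'}\|$ give
$$|\nu_0^T(y-y')|\le C\sqrt{\delta_0}\,\|y-y'\|,\qquad|\nu_0^T(\nu_y-\nu_{y'})|\le\delta_0\|\nu_y-\nu_{y'}\|.$$
For small fixed $\delta_0$, (16) now gives $|\nu_0^T(g_y-g_{y'})|\le\|g_y-g_{y'}\|/2$ for distinct points of $S$ in one group. The projections of their $g_y$ onto $\nu_0^\perp$ are thus $\lambda^2/2$-separated, and $|S|\le C\lambda^{-2(n-1)}$.

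Sample each $\gamma_{y'}$, $y'\in S$, at time steps of $\varepsilon$. This takes at most $C\varepsilon^{-(2n+1)/3}$ samples.

A target with $\tau\in[t,t+\varepsilon]$ is within $C\varepsilon$ of some $y$ with $\tau(y)=t$. By maximality and (16), some $y'\in S$ satisfies $\|y-y'\|\le C\lambda^2$ and $\|\nu_y-\nu_{y'}\|\le C\lambda$. Then (15) gives $\nu_{y'}^T(y-y')\le C\varepsilon$. Bend $\gamma_{y'}$ to the target. For an admissible pair that fits the samples within $\varepsilon$, Lemma 4 adds only $C\varepsilon$ to (14). The arrival time is at most $t+C\varepsilon$, as required.

*Sharpness.* Let $T=1$ and $L_G=2$. Put $\beta=K\varepsilon^{2/3}$ for a large constant $K$. Let $\Lambda$ be a union of at least $c\beta^{-(n-1)}$ rays from the origin, at mutual angles of at least $4\beta$. Take $f=\hat f=0$ and
$$G=\big(1-\min\{\tfrac14,\operatorname{dist}(x,\Lambda)\}\big)I,\qquad\hat G=G-\min\{\tfrac14,d\}I.$$
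Both pairs are admissible, and they agree on $D$. The unit vector $y$ on each ray belongs to $\mathcal R(1)$.

Suppose the second system reaches $y$ by time $1+\varepsilon$. Let $\rho=\|x\|$, and let $\dot x_\perp$ be the nonradial part of the velocity. Then $\int(1-\dot\rho)\le\varepsilon$, while
$$1-\dot\rho\ge\min\{\tfrac14,\operatorname{dist}(x,\Lambda)\}+\min\{\tfrac14,d\},\qquad1-\dot\rho\ge\tfrac12\|\dot x_\perp\|^2.$$
At remaining time $r\le1/2$, we have $\rho=1-r+O(\varepsilon)$.

Let $\psi$ be the angle between $x$ and $y$. If $\psi$ reached $\beta$ in this period, integration from the last such time would give
$$\varepsilon\ge c\int(\psi+\dot\psi^2)\ge c\int\sqrt\psi\,|\dot\psi|\ge cK^{3/2}\varepsilon.$$
This is impossible for large $K$, so $\psi<\beta$ throughout the period.

Also $d\le4\varepsilon$ for at least a quarter of a time unit in this period, and each sample accounts for $O(\varepsilon)$ of that time. Hence at least $c/\varepsilon$ samples lie at an angle below $2\beta$ from $y$. These cones are disjoint, so $|D|\ge c\varepsilon^{-1-2(n-1)/3}$. ∎

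## V. Examples

We evaluate the rates for one fully actuated system and two underactuated systems.

### A. Decoupled Quadrocopter Dynamics

The roll and pitch rate model in [2] has $n=2$, $G\approx111.11\,I$ and $f(0)\approx(-8.73,13.09)^T$. Its drift is affine with Lipschitz constant about $0.873$, below the assumed bound $L_f=1$. Assumptions 1 and 2 hold for every $T$. By Theorem 3, the required number of samples has order $\varepsilon^{-3/2}$, compared with $\varepsilon^{-2}$ for a grid.

### B. Nonholonomic Integrator

Consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1,$$
with $L_f>0$ and $L_G\ge1$. Here $\tau$ is the Heisenberg distance, which is smooth off the $x_3$-axis [18].

The field $F$ and a generator of $\mathcal F^1$ span a contact distribution, so their bracket leaves it. Every point of $\{\tau=T\}$ off the axis is therefore regular, with indices $(1,2)$. The function $\varphi$ attains its maximum $2$ throughout $[0,1/5]$. Near each such point, the required number of samples has order
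$$\varepsilon^{-2}\log^3(1/\varepsilon).$$

### C. Point Mass with Bounded Acceleration

Consider $\dot x_1=x_2$, $\dot x_2=u$, with $x_1,x_2\in\mathbb R^m$, $m\ge2$ and $L_f>1$. The convex set $\mathcal R(t)$ has support function $\int_0^t\|p_2+rp_1\|\,dr$. Take a normal $p$ with $p_1,p_2$ linearly independent, and let $P(r)$ project onto $(p_2+rp_1)^\perp$.

The Hessian of the support function annihilates $q$ exactly when $P(r)(q_2+rq_1)$ vanishes identically, which forces $q$ to be a multiple of $p$. The derivative of the support function in $t$ is positive. Thus $t$ and the unit normal are smooth local coordinates, and $\tau$ is smooth near the corresponding boundary point.

A covector $q$ annihilates $\mathcal F^j$ exactly when $P(r)(q_2+rq_1)=O(r^j)$. We may use this open-loop expression because the feedback $u^*$ changes the adjoint equation only by a term linear in the same output, which preserves its order of vanishing.

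The $m-2$ components orthogonal to $p_1,p_2$ are arbitrary affine functions of $r$. Up to a nonvanishing factor, the remaining component is the planar determinant $\det(p_2+rp_1,q_2+rq_1)$, which is an arbitrary quadratic. The spaces (2) therefore have dimensions $m-1$, $2m-2$ and $2m-1$, and these boundary points are regular. Theorem 2 and Corollary 1 give the following local orders.

| Motion | Indices | Maximizer of $\varphi$ | Optimal placement | Uniform grid |
|---|---|---|---|---|
| Planar, $n=4$ | $1,2,3$ | $1/7$ | $\varepsilon^{-20/7}$ | at least $\varepsilon^{-4}$ |
| Spatial, $n=6$ | $1,1,2,2,3$ | $1/5$ | $\varepsilon^{-21/5}$ | at least $\varepsilon^{-6}$ |

## VI. Conclusion and Future Work

This paper determines the order of the data needed for guaranteed reachability to recover true reachability up to a small delay. For smooth systems with slack in the drift bound, the answer is global under Assumption 1 and local at regular boundary points otherwise. In these cases, proving that states are reachable takes polynomially fewer samples than proving that states are unreachable, and two rounds of sampling attain the optimal order. Under Assumption 1 without smoothness, the worst-case exponent is $(2n+1)/3$.

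Several questions remain. We do not bound the cost of the nonregular boundary points of an underactuated system, and single-input systems have no regular points. The constants may grow quickly with the dimension and the horizon, and Corollary 2 counts samples but not computation. Finally, we allow samples at arbitrary states. A damaged vehicle must collect them along its own trajectory, so a natural next problem is the least flight time that yields the same guarantee.

## References

[1] M. Ornik, "Guaranteed reachability for systems with unknown dynamics," in *59th IEEE Conference on Decision and Control*, 2020, pp. 2756–2761.

[2] T. Shafa and M. Ornik, "Reachability of nonlinear systems with unknown dynamics," *IEEE Transactions on Automatic Control*, vol. 68, no. 4, pp. 2407–2414, 2023. arXiv:2108.11045.

[3] T. Shafa and M. Ornik, "Maximal ellipsoid method for guaranteed reachability of unknown fully actuated systems," in *61st IEEE Conference on Decision and Control*, 2022, pp. 5002–5007.

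[4] T. Shafa and M. Ornik, "Guaranteed reachability on Riemannian manifolds for unknown nonlinear systems," arXiv:2404.09850, 2024.

[5] Y. Meng, T. Shafa, J. Wei, and M. Ornik, "Online learning and control synthesis for reachable paths of unknown nonlinear systems," arXiv:2403.03413, 2024.

[6] T. Shafa, Y. Meng, and M. Ornik, "Reachable predictive control: A novel control algorithm for nonlinear systems with unknown dynamics and its practical applications," arXiv:2510.02623, 2025.

[7] F. Djeumou, A. P. Vinod, E. Goubault, S. Putot, and U. Topcu, "On-the-fly control of unknown systems: From side information to performance guarantees through reachability," arXiv:2011.05524, 2020.

[8] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "Fundamental limits of sampling-based reachability: Geometry and flow distortion," arXiv:2610.40473, 2026.

[9] S. Solomon, "Euclidean Steiner shallow-light trees," *Journal of Computational Geometry*, vol. 6, no. 2, 2015.

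[10] D. Frost, K. Kokado, and C. D. Tóth, "Euclidean Steiner shallow-light trees in higher dimensions," arXiv:2605.26633, 2026.

[11] R. V. Kohn and S. Müller, "Surface energy and microstructure in coherent phase transitions," *Communications on Pure and Applied Mathematics*, vol. 47, 1994.

[12] A. Agrachev, D. Barilari, and L. Rizzi, "Curvature: A variational approach," *Memoirs of the American Mathematical Society*, vol. 256, 2018.

[13] T. I. Seidman, "How violent are fast controls?" *Mathematics of Control, Signals, and Systems*, vol. 1, 1988.

[14] H. J. Sussmann, "Some properties of vector field systems that are not altered by small perturbations," *Journal of Differential Equations*, vol. 20, 1976.

[15] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, 1962.

[16] M. Ornik, S. Carr, A. Israel, and U. Topcu, "Control-oriented learning on the fly," *IEEE Transactions on Automatic Control*, vol. 65, no. 11, pp. 4800–4807, 2020.

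[17] R. Vinter, *Optimal Control*. Birkhäuser, 2000.

[18] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*. Cambridge University Press, 2019.
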